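\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{convention}{Convention}
\newcommand{\BSC}{\operatorname{BSC}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Fixed Substitution Noise Divides the Capacity of a Binary Repetition Channel by $\Theta(2^{\log^*\mu})$ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the capacity of a binary repetition channel can be destroyed by a binary symmetric channel (BSC) at its output. Fix the crossover probability $\epsilon\in(0,1/2)$, and suppose that a bit that is not deleted is copied at most $\mu$ times on average. We show that the worst-case fraction of the capacity that survives is $\Theta(2^{-\log^*\mu})$ as $\mu\to\infty$, where $\log^*$ is the iterated logarithm. The lower bound holds for every repetition distribution with finite positive mean. It determines the noisy capacity up to a factor $O(2^{\log^*\mu})$, with a constant that is independent of $\epsilon$ but very large. The matching examples delete nothing, transmit most bits exactly once, and have noiseless capacity close to one bit. Their limit, which has infinite mean, has capacity zero when followed by any BSC with $0<\epsilon<1/2$. When the same BSC is placed at its input instead, the capacity is close to that of the BSC alone.
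\end{abstract}

\begin{IEEEkeywords}
Repetition channels, sticky channels, substitution errors, worst-case capacity, iterated logarithm.
\end{IEEEkeywords}

\section{Introduction}

A repetition channel replaces each transmitted bit by a random number of copies and does not tell the receiver where one group of copies ends and the next begins. The deletion, Poisson-repetition, and sticky channels are all of this type. For a memoryless synchronization channel whose mean output length per input symbol is finite and positive, Dobrushin~\cite{dobrushin} proved that the capacity is
\begin{align}\label{eq:dobrushin}
C=\lim_{n\to\infty}\frac1n\max_{P_{X^n}}I(X^n;U),
\end{align}
where $U$ is the received sequence. This limit is rarely known, but its order of magnitude sometimes is. For example, Mitzenmacher and Drinea~\cite{md} showed that the binary deletion channel has at least one ninth of the capacity of the corresponding erasure channel, at every deletion probability. Sticky channels, which never delete, are treated in~\cite{sticky,kovacevic}, and the area is surveyed in~\cite{overview}.

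Less is known when the copies are also corrupted by substitutions. Bounds for particular synchronization models were obtained in~\cite{gallager,fde,mercier}. The deletion--substitution channel with small error probabilities was analyzed in~\cite{kazemi}, and noisy geometric duplications in~\cite{mcbain}. For repetition distributions with finite variance, \cite{huang} determines the capacity per unit cost within a factor of two, provided that one input symbol is free.

The closest results to ours concern an arbitrary repetition distribution $Q$ with mean $\mu_Q$, followed by a binary symmetric channel (BSC). The bound of Rahmati and Duman~\cite{rd} gives
\begin{align}\label{eq:rd}
C(Q+\BSC(\epsilon))\ge C(Q)-\mu_Qh_2(\epsilon),
\end{align}
where $h_2$ is the binary entropy function. Aghajan and Duman~\cite[Lemma~3]{ad} reduced the penalty in \eqref{eq:rd} by means of Mrs.\ Gerber's Lemma, and combined the result with channel composition. Both bounds are additive, and both can become trivial. The right side of \eqref{eq:rd} is nonpositive once $\mu_Qh_2(\epsilon)\ge1$. For deletion probability $0.95$, the improved bound in \cite[Table~I]{ad} vanishes at $\epsilon\approx0.026$.

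In this paper, we determine how far such general bounds can be improved. One might expect that they need not deteriorate at all as $\mu_Q$ grows, since additional copies give the receiver additional independent observations of each bit. This expectation turns out to be false, but only barely.

Our answer has two parts. First, let $\bar\mu_Q<\infty$ be the mean number of copies of a bit that is not deleted. We prove that, for an absolute constant $c>0$ and all $0\le\epsilon<1/2$,
\begin{align*}
C(Q+\BSC(\epsilon))\ge c\,(1-2\epsilon)^2\,2^{-\log^*\bar\mu_Q}\,C(Q).
\end{align*}
Thus the additive penalty can be replaced by a multiplicative one that halves only when the mean is exponentiated.

Second, we construct channels showing that the factor $2^{-\log^*\bar\mu_Q}$ has the correct order for every fixed $0<\epsilon<1/2$. A limiting version, with infinite mean, has noiseless capacity close to one bit and capacity zero for every such $\epsilon$. It is noted in~\cite{ad} that placing the BSC before the repetitions gives a different channel, in which all copies of a bit share the same error. In our examples that channel is almost as good as the BSC alone. Independent errors on the copies can therefore be arbitrarily more harmful than shared errors.

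The construction starts from a known phenomenon in asynchronous communication~\cite{ctw,tcw}: a word cannot be located inside a sufficiently long stretch of noise, where exponential length suffices. We apply it recursively. The estimate that prevents the encoder from escaping the recursion uses the expansion argument of Khas'minskii~\cite{khas}.

Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:examples} states the properties of the examples. The proofs are given in Sections~\ref{sec:prooflower} and~\ref{sec:proofexamples}, respectively. Section~\ref{sec:conclusions} contains concluding remarks.

\section{Repetition Channels Followed by a Binary Symmetric Channel}\label{sec:lower}

We write bits as $\pm1$, and $\log$ denotes the logarithm to base two.

\begin{definition}[Noisy Repetition Channels]
Let $Q$ be a distribution on the nonnegative integers, and let $N,N_1,N_2,\ldots$ be i.i.d.\ with distribution $Q$. The $Q$-repetition channel maps $X^n$ to the sequence $Y$ consisting of $N_1$ copies of $X_1$, followed by $N_2$ copies of $X_2$, and so on. In the channel $Q+\BSC(\epsilon)$, each bit of $Y$ is then flipped independently with probability $\epsilon$, giving $U$. In the channel $\BSC(\epsilon)+Q$, the flips are applied to $X^n$ before the repetitions.
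\end{definition}

\begin{convention}
Capacity means the supremum of the achievable rates, in bits per input bit. We write
\begin{align*}
\theta=1-2\epsilon,\qquad \mu_Q=\E[N],\qquad \bar\mu_Q=\frac{\mu_Q}{1-Q(0)}.
\end{align*}
Let $t_0=1$ and $t_{k+1}=2^{t_k}$. The iterated logarithm is $\log^*x=\min\{k\ge0:t_k\ge x\}$.
\end{convention}

A receiver that knows the repetition counts obtains at most $\min\{1,\theta^2N\}$ bits from an input bit with $N$ copies. Our first theorem limits the cost of not knowing them.

\begin{theorem}[Universal Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\mu_Q<\infty$ and $0\le\epsilon<1/2$, and put $\Gamma=\E[\min\{1,\theta^2N\}]$. Then
\begin{align*}
c\,2^{-\log^*\bar\mu_Q}\,\Gamma\le C(Q+\BSC(\epsilon))\le\Gamma.
\end{align*}
\end{theorem}

Since $\Gamma\ge\theta^2(1-Q(0))$ and $C(Q)\le1-Q(0)$, the inequality in the introduction follows. The constant $c$ given by our proof is extremely small. Theorem~\ref{thm:lower} is therefore a statement about orders of magnitude, and it does not compete with numerical bounds for individual channels where those are positive.

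The difficulty is that $Q$ may place its mass on many widely separated scales. A short run can then be confused with a burst of substitutions in a long run. The proof applies one test at each scale $t_k$ to remove such bursts. A true run boundary survives each test with probability about one half, and about $\log^*\bar\mu_Q$ tests are enough.

\section{Repetition Channels That Are Fragile under Substitutions}\label{sec:examples}

We next show that the loss of one half per scale cannot be avoided by any code.

\begin{theorem}[Fragile Channels]\label{thm:examples}
For every $\eta>0$, there are an integer $K_0$ and distributions $Q_1,Q_2,\ldots,Q_\infty$ on the positive integers with the following properties.
\begin{enumerate}
\item For finite $K$, the distribution $Q_K$ is supported on $\{1,\ldots,t_{K_0+K}\}$.
\item For $1\le K\le\infty$ and $0\le\epsilon<1/2$, we have $Q_K(1)\ge1-\eta$ and
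\begin{align*}
C(\BSC(\epsilon)+Q_K)\ge1-h_2(\epsilon)-\eta.
\end{align*}
In particular, $C(Q_K)\ge1-\eta$.
\item For every $0<\epsilon<1/2$, there is an integer $k_\epsilon$, independent of $K$, such that
\begin{align*}
C(Q_K+\BSC(\epsilon))\le2^{k_\epsilon+1-K}\quad\text{for all finite }K,
\qquad C(Q_\infty+\BSC(\epsilon))=0.
\end{align*}
One can take $k_\epsilon=1$ whenever $\epsilon\ge2^{-10000}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:lower}, $Q_\infty$ must have infinite mean. Its capacity is discontinuous at $\epsilon=0$, so the moment assumption in Theorem~\ref{thm:lower} cannot simply be dropped.

To see the mechanism, suppose that two bits with enormous, random repetition counts enclose a stretch of ordinary bits. If the two bits differ, the receiver can find the stretch at the point where the majority changes. If they agree, the stretch is lost among the substitutions. The encoder does not know which bits will be repeated, so about half of such stretches disappear. The distribution $Q_K$ nests this effect $K$ times.

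Together, the two theorems identify the best general bound up to a constant factor.

\begin{corollary}[Worst-Case Loss]\label{cor:worst}
Fix $0<\epsilon<1/2$. Let $f(\mu)$ be the largest number such that
\begin{align*}
C(Q+\BSC(\epsilon))\ge f(\mu)\,C(Q)
\end{align*}
for all $Q$ with $Q(0)<1$ and $\bar\mu_Q\le\mu$. Then $f(\mu)=\Theta(2^{-\log^*\mu})$ as $\mu\to\infty$, with constants depending only on $\epsilon$. The same holds if $C(Q)$ is replaced by $C(\BSC(\epsilon)+Q)$ or by $1-Q(0)$.
\end{corollary}

\section{Proofs of the Lower Bound Results}\label{sec:prooflower}

\subsection{Constants and a Reduction}

We fix the absolute constants in the following order. Let $D$ be a power of two, to be specified in Section~\ref{sec:completion} in terms of numerical constants only. Put
\begin{align*}
a_1=1,\qquad a_{j+1}=(1000a_j)^2,\qquad A=8a_{D+1}.
\end{align*}
Let $R_0=1$ and $R_m=A4^{m+2}$ for $m\ge1$. Choose $C_0\ge1$ so large that
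\begin{align}\label{eq:delta}
\delta_m:=2(2R_m+1)e^{-C_0t_m/8}\quad\text{satisfies}\quad\sum_{m\ge0}\delta_mR_{m+1}t_{m+1}\le1.
\end{align}
This is possible because $t_m\ge m+1$ and $t_{m+1}=2^{t_m}$. Note that \eqref{eq:delta} implies $\sum_m\delta_m\le1/64$. Finally, set $w=\lceil C_0/\theta^2\rceil$ and $T_m=wt_m$.

\begin{lemma}\label{lem:core}
Suppose that $\Pr(N\ge2w)\ge1/2$ and $\nu:=\mu_Q/w<\infty$. Let $K=\log^*\nu+3$. Then $C(Q+\BSC(\epsilon))\ge2^{-K}/A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Revealing the counts to the receiver gives the upper bound, since $1-h_2(\epsilon)\le\theta^2$.

For the lower bound, we repeat each input bit $n_0=\lceil8C_0/\Gamma\rceil\le9C_0/\Gamma$ times, as in the composition arguments of~\cite{md,ad}. This produces a repetition channel with count $N'=N_1+\cdots+N_{n_0}$ and divides rates by $n_0$.

The variable $V=\sum_{i\le n_0}\min\{1,\theta^2N_i\}$ has mean $n_0\Gamma\ge8C_0$ and variance at most $n_0\Gamma$. By Chebyshev's inequality, $\Pr(V\ge4C_0)\ge1/2$. Since $\theta^2N'\ge V$ and $2w\theta^2\le4C_0$, we obtain $\Pr(N'\ge2w)\ge1/2$. Moreover,
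\begin{align*}
\E[N']/w\le9\theta^2\mu_Q/\Gamma\le9\bar\mu_Q,\qquad \log^*(9\bar\mu_Q)\le\log^*\bar\mu_Q+3.
\end{align*}
Lemma~\ref{lem:core} now gives the theorem with $c=2^{-6}/(9AC_0)$.
\end{proof}

The rest of this section proves Lemma~\ref{lem:core}, whose assumptions are in force throughout.

\subsection{The Input Process}

The \emph{height} of input position $i$ is the largest $k\ge0$ with $N_i\ge2T_k$, or $-1$ if there is none. The height of a set of positions is the largest height in it. Let $\beta_k=\Pr(N\ge2T_k)$.

By Markov's inequality, $\beta_k\le\nu/(2t_k)$, so $2^k\beta_k$ attains its maximum at some $k_*\ge0$. From $2^{k_*}\beta_{k_*}\ge\beta_0\ge1/2$, we get $t_{k_*}\le2^{k_*}\nu$. Since $t_k\ge2^kt_{k-1}$ for $k\ge4$, it follows that
\begin{align}\label{eq:kstar}
1/\beta_{k_*}\le2^{k_*+1},\qquad k_*\le K.
\end{align}
Call a real number $\ell\ge1$ \emph{regular at level $k$} if
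\begin{align}\label{eq:regular}
\ell\beta_k\ge1\quad\text{and}\quad\ell\beta_m\le2^{-(m-k)/2}\ \text{ for all }m>k.
\end{align}

\begin{lemma}\label{lem:regular}
For every $u\ge1/\beta_{k_*}$, there is a regular $\ell\in[u,\beta_{k_*}u^2]$. If $\ell$ is regular at level $k$, then a set of $\lfloor\ell\rfloor$ positions has height exactly $k$ with probability at least $1/20$.
\end{lemma}

\begin{proof}
Let $k'\ge k_*$ be the largest level with $u\beta_{k'}\ge1$, and let $k$ maximize $2^{m/2}\beta_m$ over $m>k'$. If $2^{(k-k')/2}u\beta_k\le1$, then $u$ is regular at level $k'$. Otherwise, $\ell=1/\beta_k>u$ is regular at level $k$, and
\begin{align*}
\ell<2^{(k-k')/2}u\le2^{(k-k_*)/2}u\le(\beta_{k_*}\ell)^{1/2}u,
\end{align*}
where the last step uses the definition of $k_*$. This proves the first claim.

For the second, let $L=\lfloor\ell\rfloor\ge\ell/2$. The probability in question is
\begin{align*}
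(1-\beta_{k+1})^L-(1-\beta_k)^L
&\ge\Big(1-\frac1{\sqrt2\,\ell}\Big)^L-\Big(1-\frac1\ell\Big)^L\\
&\ge\frac{0.29L}{\ell}\Big(1-\frac1\ell\Big)^{L-1}\ge\frac{0.29}{2e}>\frac1{20}.\qedhere
\end{align*}
\end{proof}

Start with $\ell_1=1/\beta_{k_*}$, which is regular at level $k_*$. For $j=1,\ldots,D$, obtain $\ell_{j+1}$ from Lemma~\ref{lem:regular} with $u=1000\ell_j$. Then $\beta_{k_*}\ell_j\le a_j$. The level $k_j$ of $\ell_j$ is the largest $k$ with $\ell_j\beta_k\ge1$, so $k_*=k_1\le\cdots\le k_{D+1}=:\bar k$. Put $L_j=\lfloor\ell_j\rfloor$, $B=L_{D+1}$, and $\Lambda=4B$. By \eqref{eq:kstar},
\begin{align}\label{eq:Lambda}
\Lambda\le A2^{k_*}.
\end{align}

The input consists of $n$ independent \emph{blocks} of length $\Lambda$. Block $i$ has a uniform \emph{label} $J_i\in\{1,\ldots,D\}$. It is made of five constant \emph{segments} with independent uniform signs and with lengths
\begin{align*}
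B,\quad L_{J_i},\quad L_{J_i},\quad B,\quad 2(B-L_{J_i}).
\end{align*}

The label can usually be read from the output length of the second segment. To see this, let $S_j$ be a sum of $L_j$ independent counts, and let $y_j$ be the largest integer with $\Pr(S_j\ge y_j)\ge1/80$. Then $\Pr(S_j>y_j)<1/80$, and Lemma~\ref{lem:regular} gives $y_j\ge2w$. Since $L_{j+1}\ge1000L_j$, the sum $S_{j+1}$ contains $1000$ independent copies of $S_j$. The probability that fewer than two of them reach $y_j$ is at most $14e^{-12}<1/80$. Hence the intervals $I_1=[0,y_1]$ and $I_j=[2y_{j-1},y_j]$, $j\ge2$, satisfy
\begin{align}\label{eq:intervals}
\Pr(S_j\in I_j)\ge39/40,\qquad \operatorname{dist}(I_j,I_{j'})\ge2w\quad(j\ne j').
\end{align}

\subsection{A List of Candidate Boundaries}

Partition the output positions into consecutive \emph{$m$-tiles} of length $T_m$. The $0$-tiles are called \emph{cells}. The \emph{$m$-window} of a cell consists of the $m$-tile containing it and the $R_m$ tiles on either side.

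A cell is \emph{discarded} if, for some $0\le m\le K$, its $m$-window lies inside the output and one of the following holds:
\begin{itemize}
\item the average of $U$ exceeds $\theta/2$ on every tile of the window;
\item the average of $U$ is below $-\theta/2$ on every tile of the window.
\end{itemize}
All other cells are \emph{retained}. The set of retained cells is a function of $U$.

Call a tile \emph{atypical} if the average of $U-\theta Y$ over it has absolute value at least $\theta/2$. Given $Y$, Hoeffding's inequality bounds the probability of this event by $2e^{-\theta^2T_m/8}$. Thus a given $m$-window contains an atypical tile with probability at most $\delta_m$.

\begin{lemma}\label{lem:count}
Condition on all labels, signs, and counts. If a segment has output length $S$, then the expected number of retained cells that begin in its output is at most $8+\delta_KS/w$.
\end{lemma}

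\begin{proof}
A cell whose $m$-window lies in the output of the segment is discarded unless that window contains an atypical tile. Among the cells that begin in this output, at most $2(R_m+1)t_m\le4R_mt_m$ have an $m$-window that leaves it. Classify the cells by the largest $m\le K$, if any, whose window stays inside. The expected number retained is at most
\begin{align*}
4R_0t_0+\sum_{m<K}4\delta_mR_{m+1}t_{m+1}+\delta_KS/w,
\end{align*}
and \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Blocks Whose Boundaries Are Retained}

For the analysis, extend the blocks and counts to a two-sided i.i.d.\ sequence. Let $K'$ be the largest $m\le K$ with $\beta_m>0$. For $\bar k<m\le K'$, let $\mathcal H_m$ be the set of positions of height at least $m$. The \emph{$m$-gap} of a block is the pair $(l,r)$, where $l$ is the last element of $\mathcal H_m$ before the block and $r$ is the next element of $\mathcal H_m$. If $m<K'$, its \emph{parent} is the $(m+1)$-gap of the block.

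Each gap is accepted or rejected by the first applicable rule below. Blocks that share a gap share the decision.
\begin{enumerate}
\item If it equals its parent, it is accepted.
\item If each of its ends lies in the same segment as the corresponding end of its parent, it is accepted according to an independent fair coin.
\item Otherwise, it is accepted if and only if $X_l\ne X_r$.
\end{enumerate}
A block is \emph{selected} if all its gaps are accepted. In particular, every block is selected if $K'\le\bar k$. By downward induction on $m$, every gap of a selected block has $X_l\ne X_r$.

Let $i_1<\cdots<i_g$ be the selected blocks among $1,\ldots,n$. Put $i_0=0$ and $\Delta_a=i_a-i_{a-1}$. Selected blocks may be rare, but the next lemma shows that they are clustered enough to be listed at constant cost each.

\begin{lemma}\label{lem:selected}
Each block is selected with the same probability $v\ge2^{k_*-K}$. This probability is unchanged by conditioning on the label, signs, and counts of the block, provided that its height is at most $\bar k$. Moreover, for a numerical constant $C_1$ that does not depend on $D$,
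\begin{align*}
\E\Big[\sum_{a=1}^g\log\Delta_a\Big]\le\log n+C_1vn.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $K'>\bar k$. Fix a block, condition on all labels and counts, and examine its gaps from level $K'$ downward. Under rule~3, the two ends lie in different segments, and at least one of these segments has not occurred at a higher level. Hence, given the earlier decisions, a gap is accepted with probability one under rule~1 and with probability exactly $1/2$ under the other rules.

The set $\mathcal H_{j+1}$ is obtained from $\mathcal H_j$ by keeping each element independently with probability $\rho_j=\beta_{j+1}/\beta_j$. Therefore, given $\mathcal H_j$ and all lower levels, the $j$-gap equals its parent with probability $\rho_j^2$. It follows that the gaps at levels $m,\ldots,K'$ are all accepted with probability
\begin{align}\label{eq:vm}
v_m=\frac12\prod_{j=m}^{K'-1}\frac{1+\rho_j^2}{2},
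\end{align}
even conditionally on $\mathcal H_m$ and all lower levels. Thus $v=v_{\bar k+1}\ge2^{\bar k-K}\ge2^{k_*-K}$. A block of height at most $\bar k$ contains no end of a gap, so conditioning on it does not affect this computation.

Next, group the unselected blocks according to their highest rejected gap. Each group consists of all blocks having that gap, and these blocks are consecutive. For $a\ge2$, the number $\Delta_a-1$ is a sum of group sizes $s$, so $\ln\Delta_a\le\sum\ln(1+s)$. Divide each term equally among the blocks of its group. Let $s_m$ be the number of blocks that share the $m$-gap of a fixed block, which is a function of $\mathcal H_m$. With $v_{K'+1}=1$, we obtain
\begin{align}\label{eq:gapsum}
\E\Big[\sum_a\ln\Delta_a\Big]\le\ln n+n\sum_{m=\bar k+1}^{K'}v_{m+1}\,\E\Big[\frac{\ln(1+s_m)}{s_m}\Big].
\end{align}

Put $p_m=\Lambda\beta_m$. The event $s_m\le x$ requires an element of $\mathcal H_m$ in one of $\lfloor x\rfloor$ specified blocks, so $\Pr(s_m\le x)\le xp_m$. Using $\ln(1+s)\le12s^{1/12}$, we get
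\begin{align*}
\E\Big[\frac{\ln(1+s_m)}{s_m}\Big]\le12\int_0^\infty\min\{1,p_mu^{-12/11}\}\,du=144\,p_m^{11/12}.
\end{align*}
The arithmetic--geometric mean inequality applied to $\frac12,\frac12,\rho^2$ gives $2/(1+\rho^2)\le1.06\,\rho^{-2/3}$. By \eqref{eq:vm},
\begin{align*}
v_{m+1}\le2v_m\le2v\,(1.06)^{m-\bar k}\,(p_{\bar k+1}/p_m)^{2/3}.
\end{align*}
Finally, \eqref{eq:regular} for $\ell_{D+1}$ gives $p_m\le4\cdot2^{-(m-\bar k)/2}$. Hence
\begin{align*}
v_{m+1}\,p_m^{11/12}\le8v\,(1.06\cdot2^{-1/8})^{m-\bar k}\le8v\,(0.98)^{m-\bar k}.
\end{align*}
Summing over $m$ in \eqref{eq:gapsum} proves the lemma.
\end{proof}

Call a block with label $j$ \emph{readable} if:
\begin{itemize}
\item the signs of its first four segments alternate;
\item these segments have heights $\bar k,k_j,k_j,\bar k$, and the fifth has height at most $\bar k$;
\item the output length of its second segment lies in $I_j$.
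\end{itemize}
The fifth segment has fewer than $2B$ positions, so its condition holds with probability at least $20^{-2}$. By Lemma~\ref{lem:regular} and \eqref{eq:intervals}, the conditions on the second segment hold together with probability at least $1/40$. Thus a block is readable with probability at least $8^{-1}20^{-5}40^{-1}\ge2^{-30}$.

A block is \emph{successful} if it is readable and selected, and the two cells containing the first output bits of its second and third segments are retained.

\begin{lemma}\label{lem:success}
Each of the $n$ blocks is successful with probability at least $2^{-31}v$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:selected}, the block is readable and selected with probability at least $2^{-30}v$. Condition on all labels, counts, and coins, on the signs in this block, and on the signs in every block containing an end of one of its gaps. These data determine whether it is readable and selected. Suppose that it is, and let $j$ be its label.

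Let $z$ be the first output position of its second or third segment. Fix $m\le K$, and assume that the $m$-window of the cell containing $z$ lies inside the output. We claim that, except with probability $2^{-m-9}$, this window contains a tile on which the average of $Y$ is nonnegative and a tile on which it is nonpositive. We will use the following consequence of \eqref{eq:Lambda}:
\begin{align}\label{eq:radius}
R_m\ge(2\Lambda+1)(2m+11)+2\qquad(m>k_*).
\end{align}

\emph{Case 1: $m\le k_j$.} The two segments that meet at $z$ have opposite signs and output lengths at least $2T_m$. The two tiles adjacent to the central tile therefore prove the claim.

\emph{Case 2: $k_j<m\le\bar k$.} The second and third segments together produce fewer than $2\Lambda T_m$ bits. The first and fourth have opposite signs and output lengths at least $2T_m$. Each of them contains a whole tile within distance $2\Lambda+1\le R_m$ of the central tile.

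\emph{Case 3: $m>\bar k$.} If $m\le K'$, the two ends of the $m$-gap have opposite signs and at least $2T_m$ copies each. If the outputs of both come within $R_m-1$ tiles of the central tile, then each contains a whole tile of the window, and the claim holds.

Otherwise, or if $m>K'$, there is a side on which the tiles at distances $1,\ldots,R_m-1$ are produced entirely by consecutive positions of height less than $m$. A single block contributes fewer than $2\Lambda T_m$ bits to these tiles. By \eqref{eq:radius}, we can choose $2m+12$ of them, at spacing $2\Lambda+1$, so that no block contributes to two.

At most $m+1$ of the chosen tiles involve a block whose signs have been fixed. Such a block is either the block under consideration or contains the end, on this side, of one of its gaps of level at most $m$. Indeed, a block that contains a higher-level end and reaches inside the $m$-gap also contains the end of the $m$-gap. The averages of $Y$ on the remaining tiles, of which there are at least $m+10$, are independent and symmetric. They are all positive or all negative with probability at most $2^{-m-9}$. This proves the claim.

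If the two tiles in the claim exist and neither is atypical, then the cell is not discarded at level $m$. The probability that one of the two cells is discarded is therefore at most $2\sum_m(2^{-m-9}+\delta_m)<1/2$.
\end{proof}

\subsection{Completion of the Proof}\label{sec:completion}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
We bound $H(J^n\mid U)$ by describing $J^n$ to a receiver that knows $U$. The Elias code~\cite{elias} represents each integer $u\ge1$, in a prefix-free way, with at most $1+2\log u$ bits.

Let $\phi(z)$ be the number of retained cells that begin at or before position $z$. For the selected block $i_a$, let $z_a$ and $z'_a$ be one plus the number of output bits preceding its second and third segments, respectively. Put $z'_0=0$. The description consists of:
\begin{enumerate}
\item the number $g$ of selected blocks;
\item for each $a\le g$, the integers $\Delta_a$, $1+\phi(z_a)-\phi(z'_{a-1})$, and $1+\phi(z'_a)-\phi(z_a)$, together with one bit stating whether block $i_a$ is successful;
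\item the labels of all blocks that are not successful, using $\log D$ bits each.
\end{enumerate}
For a successful block, $\phi(z_a)$ and $\phi(z'_a)$ identify the cells containing $z_a$ and $z'_a$. These determine $z'_a-z_a$ with an error smaller than $w$, and hence determine the label by \eqref{eq:intervals}. The description thus determines $J^n$.

Let $Z_a=\phi(z'_a)-\phi(z'_{a-1})$. The positions from $z'_{a-1}$ up to, but excluding, $z'_a$ are the outputs of at most $5\Delta_a$ segments. Let $M_a$ be their total output length. Conditionally on everything except the BSC noise, Lemma~\ref{lem:count} gives $\E[Z_a]\le1+40\Delta_a+\delta_KM_a/w$. By Jensen's inequality, the conditional expected length of the $a$-th entry in item~2 is at most
\begin{align*}
2+2\log\Delta_a+2\big(1+2\log(42\Delta_a)+2\delta_KM_a/w\big)\le26+6\log\Delta_a+4\delta_KM_a/w.
\end{align*}
Furthermore, $\E[\sum_aM_a]/w\le n\Lambda\nu$. Using \eqref{eq:delta}, \eqref{eq:Lambda}, and $\nu\le t_K$, we have
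\begin{align*}
\delta_K\Lambda\nu\le\frac{A2^{k_*}t_K}{R_{K+1}t_{K+1}}\le2^{k_*-K}\le v.
\end{align*}
Lemmas~\ref{lem:selected} and~\ref{lem:success} now yield
\begin{align*}
I(X^{n\Lambda};U)\ge n\log D-H(J^n\mid U)\ge nv\big(2^{-31}\log D-30-6C_1\big)-O(\log n).
\end{align*}
Choose $D$ so that the expression in parentheses is at least one. By \eqref{eq:dobrushin} and \eqref{eq:Lambda}, the capacity is at least $v/\Lambda\ge2^{-K}/A$.
\end{proof}

\section{Proofs of the Results on Fragile Channels}\label{sec:proofexamples}

The notation of this section is independent of that of Section~\ref{sec:prooflower}.

\subsection{The Construction}

Choose an integer $b\ge100$ with $2h_2(4/b)\le\eta$. Put $g_0=\bar m_0=1$ and, for $k\ge1$,
\begin{align*}
\alpha_k=b^{-k^2},\qquad g_k=b^{k^2+k},\qquad s_k=2g_k\bar m_{k-1},\qquad m_k=2^{s_k^2},\qquad\bar m_k=\bar m_{k-1}+2m_k.
\end{align*}
In particular, $\alpha_kg_{k-1}=b^{-k}$ and $\alpha_kg_k=b^k$.

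To define $Q_K$, give an input position a \emph{$k$-mark} with probability $\alpha_k$, independently for each integer $1\le k\le K$. Its \emph{rank} $\varrho$ is the largest level of its marks, or zero if it has none. The rank is almost surely finite even when $K=\infty$. The repetition count is
\begin{align}\label{eq:count}
N=1+\sum_{k=1}^{\varrho}(A_k+A'_k),
\end{align}
where all $A_k$ and $A'_k$ are independent and uniform on $\{1,\ldots,m_k\}$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}, parts 1 and 2]
We have $\bar m_k\le3m_k$ and $g_{k+1}\le g_k^3\le s_k^3$. Hence $s_{k+1}\le6s_k^32^{s_k^2}\le2^{2s_k^2}$, and so $8s_{k+1}^2\le2^{8s_k^2}$. With $K_0=\log^*(8s_1^2)$, induction gives $8s_{K+1}^2\le t_{K_0+K}$. Since $N\le\bar m_K\le s_{K+1}$, part~1 follows.

Next, $\Pr(N>1)\le\sum_k\alpha_k\le2/b\le\eta$. Consider $\BSC(\epsilon)+Q_K$, and let $V$ be the output of the BSC. The repetition stage preserves the number and signs of the runs of $V$. With probability tending to one, it changes the lengths of at most $4n/b$ runs. By choosing these runs and their original lengths, the receiver obtains a list of words of length $n$ that contains $V$ and has size at most
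\begin{align*}
\sum_{j\le4n/b}\binom nj^2\le2^{2nh_2(4/b)}\le2^{n\eta}.
\end{align*}
Use an i.i.d.\ uniform random codebook, and decode to the unique codeword within Hamming distance $n\epsilon+n^{2/3}$ of a list member. The transmitted codeword qualifies with probability tending to one. Any other given codeword qualifies with probability at most $2^{-n(1-h_2(\epsilon)-\eta-o(1))}$. This proves part~2.
\end{proof}

\subsection{Two Auxiliary Lemmas}

The first lemma shows that long noisy pads of the same sign act as an erasure channel on the word between them.

\begin{lemma}\label{lem:hide}
Let $s\ge12$ be an integer, $m=2^{s^2}$, and $2^{-s/2}\le\epsilon<1/2$. Fix a sign $a$. For a binary word $u$, let $W_u$ be the distribution of the concatenation $ZuZ'$. Here $Z$ and $Z'$ have independent uniform lengths in $\{1,\ldots,m\}$ and consist of copies of $a$ passed through $\BSC(\epsilon)$. Then there is a probability distribution $\Pi$ such that $W_u\ge(1-1/s)\Pi$ for all words $u$ of length at most $s$.
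\end{lemma}

\begin{proof}
Condition on $|Z|+|Z'|=j$. Then $|Z|$ is uniform on an interval of some size $n_j$, and the conditioning event has probability $n_j/m^2$. Let $P$ be the i.i.d.\ distribution of noisy copies of $a$.

The likelihood ratio of $ZuZ'$ with respect to $P$, on words of length $j+|u|$, is an average of $n_j$ variables of the form $\mathbf 1\{u\text{ occurs at a given offset}\}/P(u)$. Under $P$, these have mean one and variance at most $\epsilon^{-s}$, and they are independent when their offsets differ by at least $s$. The likelihood ratio therefore has variance at most $2s\epsilon^{-s}/n_j$.

Since $\sum_j(n_j/m^2)/n_j\le2/m$, the Cauchy--Schwarz inequality shows that $W_u$ is within total variation distance $\sqrt{s\epsilon^{-s}/m}$ of an i.i.d.\ word of length $|Z|+|Z'|+|u|$. Removing $|u|$ from this length changes its distribution by at most $s/m$. Thus
\begin{align*}
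\|W_u-W_\emptyset\|_{\rm TV}\le2\sqrt s\,2^{-s^2/4}.
\end{align*}
There are fewer than $2^{s+1}$ words $u$, and $\min_uW_u\ge W_\emptyset-\sum_u(W_\emptyset-W_u)_+$ pointwise. Hence $\min_uW_u$ has total mass at least $1-2^{s+2}\sqrt s\,2^{-s^2/4}\ge1-1/s$. Normalizing it gives $\Pi$.
\end{proof}

The encoder could try to make the two enclosing bits differ with probability greater than one half. The second lemma shows that, over all scales together, this gains at most a factor of two.

\begin{lemma}\label{lem:product}
Let $x\in\{\pm1\}^{\mathbb Z}$, let $G_k$ be geometric on $\{1,2,\ldots\}$ with parameter $\alpha_k$, and put
\begin{align*}
d_k(i)=\tfrac12\E[x_{i+G_k}-x_{i-G_k}],\qquad F(i)=\prod_{k=1}^K\big(1+d_k(i)^2\big),
\end{align*}
where $K$ is finite. Then the average of $F$ over every interval $\{jg_K+1,\ldots,(j+1)g_K\}$ is at most $2$.
\end{lemma}

\begin{proof}
The map $x\mapsto d_k$ is a convolution whose Fourier multiplier has modulus
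\begin{align*}
\frac{\alpha_k|\sin\omega|}{\alpha_k^2+4(1-\alpha_k)\sin^2(\omega/2)}\le\frac1{\sqrt{1-\alpha_k}}\cdot\frac{u_k}{1+u_k^2},\qquad u_k=\frac{2\sqrt{1-\alpha_k}\,|\sin(\omega/2)|}{\alpha_k}.
\end{align*}
Since $u_{k+1}\ge100u_k$, at most one $u_k$ lies in $(0.1,10)$. The squared moduli therefore sum to at most $(0.25+0.021)/0.99<0.3$ at every frequency.

Let $\mathcal P_k$ be the partition of $\mathbb Z$ into the intervals $\{jg_k+1,\ldots,(j+1)g_k\}$. These partitions are nested. Fix $I\in\mathcal P_k$ with $k\ge1$, and let $d^I_j$ be defined as $d_j$, with $x\mathbf 1_I$ in place of $x$. Parseval's identity gives $\sum_j\sum_id^I_j(i)^2\le0.3g_k$. Also, $\sum_{i\in I}|d_j(i)-d^I_j(i)|\le\E[G_j]=1/\alpha_j$, and both functions are bounded by one. Hence the average of $\sum_{j\le k}d_j^2$ over $I$ is at most
\begin{align*}
0.3+\frac2{g_k}\sum_{j\le k}\frac1{\alpha_j}\le0.34.
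\end{align*}

Let $e_j(i)$ be the maximum of $d_j^2$ over the interval of $\mathcal P_{j-1}$ containing $i$. Since $|d_j(i+1)-d_j(i)|\le2\alpha_j$, we have $e_j\le d_j^2+4b^{-j}$. Consequently, $\sum_{j\le k}e_j$ has average at most $1/2$ over every interval of $\mathcal P_k$.

Now expand
\begin{align*}
F\le\prod_{k=1}^K(1+e_k)=\sum_{r\ge0}F_r,\qquad F_r=\sum_{K\ge k_1>\cdots>k_r\ge1}e_{k_1}\cdots e_{k_r},
\end{align*}
with $F_0=1$. For $r\ge2$, the product $e_{k_1}\cdots e_{k_{r-1}}$ is constant on each interval of $\mathcal P_{k_{r-1}-1}$, and $\sum_{k_r<k_{r-1}}e_{k_r}$ has average at most $1/2$ there. Thus, on an interval of $\mathcal P_K$, the average of $F_r$ is at most half that of $F_{r-1}$. This also holds for $r=1$. Summing over $r$ proves the lemma.
\end{proof}

\subsection{The Capacity Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:examples}, part 3]
Let $k_\epsilon$ be the smallest $k\ge1$ with $\epsilon\ge2^{-s_k/2}$. Since $s_1=2b^2\ge20000$, we have $k_\epsilon=1$ when $\epsilon\ge2^{-10000}$. Fix a finite $K\ge k_\epsilon$, since for smaller $K$ the bound is trivial. We prove that the capacity is at most $2^{k_\epsilon+1-K}$ for both $Q_K$ and $Q_\infty$. For $Q_\infty$, letting $K\to\infty$ then gives capacity zero.

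\emph{Step 1: A recursive description of the output.} A \emph{$k$-gap} is a pair $l<r$ of consecutive positions of rank at least $k$ in $\{1,\ldots,n\}$. Arrange the copies in \eqref{eq:count} in consecutive groups of sizes
\begin{align*}
A'_1,\ldots,A'_\varrho,\ A_\varrho,\ldots,A_1,\ 1.
\end{align*}
The \emph{word} of a $0$-gap $(i,i+1)$ is the last noisy copy of $x_i$. For $k\ge1$, the \emph{content} of a $k$-gap $(l,r)$ is the concatenation of the words of the $(k-1)$-gaps inside it. Its word consists of the group $A_k$ of noisy copies of $x_l$, then its content, and then the group $A'_k$ of noisy copies of $x_r$.

The word of each gap is a substring of $U$. Given the input and the marks, $U$ can therefore be generated level by level, with each gap padding its content independently. The groups near the two ends that belong to no gap are generated separately.

Call a $k$-gap \emph{short} if $r-l\le2g_k$. Its content then has length at most $2g_k\bar m_{k-1}=s_k$. Attach to each level $k$ and position $l$ an independent coin that succeeds with probability $1-b^{-k}$. A $k$-gap $(l,r)$ is \emph{closed} if $k_\epsilon\le k\le K$, it is short, $x_l=x_r$, and the coin $(k,l)$ succeeds.

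Since $s_k\ge b^k$, Lemma~\ref{lem:hide} lets us realize the padding operation so that the word of a closed gap is drawn from a distribution depending only on $k$ and $x_l$. When only the coin condition fails, the word is drawn from the residual distribution $b^k\big(W_u-(1-b^{-k})\Pi\big)$, where $u$ is the content. This does not change the channel.

\emph{Step 2: Reduction to counting.} Call a position \emph{hidden} if it lies strictly inside a closed gap. Let $\Omega$ denote all marks and coins. Given $\Omega$, read the input bits in order of decreasing rank, skipping the hidden ones. This is a valid adaptive procedure, because a hidden position lies inside a maximal closed gap, whose ends have higher rank and are not hidden.

By Step~1, $U$ can be generated from $\Omega$, the bits read, and independent randomness. For each $\Omega$, the possible sequences of bits read form a prefix-free set, so their entropy is at most their expected length. Since $\Omega$ is independent of the input,
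\begin{align}\label{eq:hidden}
I(X^n;U)\le I(X^n;U\mid\Omega)\le\max_x\sum_{i=1}^n\Pr(i\text{ is not hidden}).
\end{align}

\emph{Step 3: The probability of remaining visible.} Fix $x$ and extend it arbitrarily to $\mathbb Z$. Extend the marks and coins to $\mathbb Z$ as well. Fix $g_K<i\le n-g_K$. Let $G_k^-$ and $G_k^+$ be the distances from $i$ to the nearest $k$-marks strictly to its left and right.

Let $E_k$ be the event that $i$ has a $k$-mark, or one of $G_k^\pm$ lies outside $(g_{k-1},g_k]$, or the coin $(k,i-G_k^-)$ fails. Then
\begin{align*}
\Pr(E_k)\le\alpha_k+2b^{-k}+2e^{-b^k}+b^{-k}\le5b^{-k}.
\end{align*}
For $Q_\infty$, the probability that some $E_k$ with $k>K$ occurs is at most $b^{-K}$. For $Q_K$, there are no such levels.

Let $D_k$ be the event $x_{i-G_k^-}\ne x_{i+G_k^+}$. The variables $G_k^\pm$ are independent and geometric with parameter $\alpha_k$. Using $-yz\le(y-z)^2/4$, we get
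\begin{align*}
\Pr(D_k)=\frac{1-\E[x_{i-G_k^-}]\,\E[x_{i+G_k^+}]}{2}\le\frac{1+d_k(i)^2}{2}.
\end{align*}
The pairs $(E_k,D_k)$ are independent across levels.

Suppose that $k_\epsilon\le j\le K$ and that no $E_k$ with $k\ge j$ occurs. Then $(i-G_j^-,i+G_j^+)$ is a short $j$-gap whose coin succeeds, so $i$ is hidden unless $D_j$ occurs. Decomposing according to the highest level $k\ge k_\epsilon$, if any, at which $E_k$ occurs, we obtain
\begin{align*}
\Pr(i\text{ is not hidden})
&\le b^{-K}+\prod_{j=k_\epsilon}^K\Pr(D_j)+\sum_{k=k_\epsilon}^K5b^{-k}\prod_{j=k+1}^K\Pr(D_j)\\
&\le b^{-K}+2^{-K}F(i)\Big(2^{k_\epsilon-1}+5\sum_{k\ge1}(2/b)^k\Big).
\end{align*}
The last sum, including its factor $5$, is less than $0.11$. Lemma~\ref{lem:product} and \eqref{eq:hidden} now give
\begin{align*}
\limsup_{n\to\infty}\frac1n\max_{P_{X^n}}I(X^n;U)\le2^{-K}\big(1+2^{k_\epsilon}+0.22\big)\le2^{k_\epsilon+1-K}.
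\end{align*}
Fano's inequality, which needs no moment assumption, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
We have
\begin{align*}
C(\BSC(\epsilon)+Q)\le C(Q)\le1-Q(0)\le\Gamma/\theta^2.
\end{align*}
Thus Theorem~\ref{thm:lower} gives $f(\mu)\ge c\theta^22^{-\log^*\mu}$ in all three cases.

Conversely, apply Theorem~\ref{thm:examples} with $\eta=(1-h_2(\epsilon))/2$. For large $\mu$, take $K=\log^*\mu-K_0-1$. Then $Q_K$ is supported on $[1,\mu]$, and $C(\BSC(\epsilon)+Q_K)\ge\eta$. Hence, in all three cases,
\begin{align*}
f(\mu)\le\eta^{-1}2^{k_\epsilon+K_0+2}\,2^{-\log^*\mu}.
\end{align*}
This proves the corollary.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For a fixed crossover probability in $(0,1/2)$, we found that the worst-case fraction of capacity retained by a binary repetition channel has order $2^{-\log^*\mu}$, where $\mu$ bounds the mean number of copies of a surviving bit. The additive bounds of~\cite{rd,ad} can therefore be supplemented by a multiplicative bound that is positive for every distribution with finite positive mean. No bound of this form can have a better order in $\mu$.

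The examples also show that the position of the noise in the cascade can matter as much as possible. Without a moment assumption, moving the BSC from the input to the output can reduce the capacity from nearly $1-h_2(\epsilon)$ to zero.

It remains open to obtain a constant of practical size in Theorem~\ref{thm:lower}, and to determine the worst case when $\epsilon$ tends to zero as the mean grows.

\end{document}
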